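\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,a4wide,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\Comp}{\mathbb{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[Hyperstability via stability of the polarization]{Hyperstability of Matrix Polynomials via Stability of the Polarization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study when stability of the polarization $T_dP$ of a matrix polynomial $P$ of degree at most $d$ forces hyperstability of $P$. For $d=2$ it does so on every open or closed set, and on discs and half-planes the two properties are equivalent. For every $d\geq2$, stability of $T_dP$ on $D^d$, where $D$ is an open disc or half-plane, implies hyperstability of $P$ on each open or closed set contained in $D$ in which all pseudo-hyperbolic distances are less than $\sin(\pi/d)$. This constant is best possible for $d\leq8$. Its order $1/d$ is best possible as $d\to\infty$, if the size of the matrices is not restricted. The quadratic and cubic criteria of Szyma\'nski and Wojtylak are recovered from a single necessary and sufficient condition.
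\end{abstract}

\maketitle

{\footnotesize
\noindent\textbf{Keywords}: matrix polynomial, hyperstability, polarization, apolarity, pseudo-hyperbolic distance.

\noindent\textbf{MSC2020}: 15A18, 15A22, 30C10, 30C15, 32A60.\par}

\section{Introduction}

Let $P(\lambda)=\lambda^dA_d+\dots+\lambda A_1+A_0$ with $A_j\in\Comp^{n,n}$, and let $D\subseteq\Comp$. Stability of $P(\lambda)$ with respect to $D$, that is, the absence of eigenvalues in $D$, can be read off from a determinant. It is, however, too weak a property to support matrix versions of the Gauss--Lucas and Grace--Walsh--Szeg\H{o} theorems. Szyma\'nski and Wojtylak \cite{SW} obtained such versions under the stronger condition
\begin{equation}\label{HS}
\text{for each } x\in\Comp^n\setminus\{0\}\text{ there is } y\in\Comp^n \text{ such that } y^*P(\lambda)x \text{ has no zeros in } D,
\end{equation}
which they named \emph{hyperstability}. We ask to what extent \eqref{HS} can also be read off from a determinant, if several variables are allowed.

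The first results of this kind are in \cite{SW}. By Theorem~5.2 there, a quadratic polynomial is hyperstable with respect to an open or closed set $D$ as soon as one of the matrices
\begin{equation}\label{old}
z_1^2A_2+z_2A_1+A_0,\qquad z_1z_2A_2+z_2A_1+A_0,\qquad z_1^2z_2A_2+z_1^2A_1+z_2A_0
\end{equation}
is invertible throughout $D^2$; for the last two one also needs $0\notin D$. Theorem~5.3 of \cite{SW} gives three similar tests for cubic polynomials with $A_3=A_0$. All six conditions are only sufficient, and the method depends on there being just three matrix coefficients. Later, hyperstability and multivariate tests for it were studied over the quaternions in \cite{BHJ}, and its relation to the Sz\'asz inequality was examined in \cite{PSW}. We know of no earlier test of this type for general polynomials of degree three or more.

Our test polynomial is the polarization $T_dP$, the symmetric multi-affine polynomial in $d$ variables that equals $P$ on the diagonal (see \cite{BB} for its role in the scalar theory). For a disc or half-plane $D$, hyperstability of $P$ is equivalent to \emph{hyperstability} of $T_dP$ \cite[Theorem~6.2]{SW}. We shall assume only \emph{stability}, i.e., that $\det T_dP$ has no zeros in $D^d$.

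We first complete the picture for three coefficients. Theorem~\ref{three} is a necessary and sufficient condition that contains the six tests of \cite{SW}. It also shows that stability of
$$
z_1z_2A_2+\tfrac12(z_1+z_2)A_1+A_0
$$
implies hyperstability of a quadratic polynomial on any open or closed set, and characterises it on discs and half-planes (Theorem~\ref{quad}). This part is elementary.

The main result, Theorem~\ref{main}, covers all degrees and arbitrary coefficients. Let $d\geq 2$, let $D$ be an open disc or half-plane, and let $\varrho_D$ be its pseudo-hyperbolic distance. We show that if $T_dP$ is stable with respect to $D^d$, then $P$ is hyperstable with respect to every open or closed set $E\subseteq D$ satisfying
\begin{equation}\label{diam}
\varrho_D(a,b)<\sin\frac{\pi}{d}\qquad\text{for all } a,b\in E.
\end{equation}
For example, if $D$ is a disc of radius $R$, then $E$ may be the concentric open disc of radius $R\tan(\pi/2d)$.

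Finally, we show that for $d\geq3$ the passage to a smaller set cannot be avoided. For $3\leq d\leq8$ an explicit $2\times2$ polynomial shows that even the strict inequality in \eqref{diam} cannot be weakened (Theorem~\ref{sharp}). For $d>36$ and matrices of unrestricted size, $\sin(\pi/d)$ cannot be replaced by $72/d$ (Theorem~\ref{order}). We do not determine the best constant for $d\geq9$.

The problem is one of separation by complex hyperplanes. For the unit disc, stability of $T_dP$ says that certain affine subspaces miss the symmetrized polydisc, while hyperstability says that each of them extends to a hyperplane that misses it. The contrast between $d=2$ and $d\geq3$ therefore parallels a theorem of Nikolov, Pflug and Zwonek \cite{NPZ}: the symmetrized bidisc is $\Comp$-convex, whereas in higher dimensions the symmetrized polydisc is linearly convex but not $\Comp$-convex. Common zeros of several symmetric multi-affine polynomials are also studied in \cite{DRS}, with the different aim of bounding the number of distinct coordinates.

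Section~\ref{sPrel} collects notation and standard facts. Polynomials with three coefficients are treated in Section~\ref{sQuad}. Section~\ref{sMean} contains the scalar estimate that produces the constant $\sin(\pi/d)$. In Section~\ref{sMain} it is combined with a fixed point argument to prove the main theorem. Section~\ref{sSharp} is devoted to sharpness.

\section{Preliminaries}\label{sPrel}

We write $\DD$ for the open unit disc and $H$ for the open right half-plane. The words ``open'' and ``closed'' refer to the topology of $\Comp$, and all sets denoted by $D$ or $E$ are nonempty. The following notions are those of \cite{SW}.

\begin{definition}
A square matrix polynomial in $\kappa\geq1$ variables is \emph{stable with respect to $D^\kappa$} if its value at each point of $D^\kappa$ is invertible. A square matrix polynomial $P(\lambda)$ is \emph{hyperstable with respect to $D$} if it satisfies \eqref{HS}.
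\end{definition}

Let $s_0=1,s_1,\dots,s_d$ be the elementary symmetric polynomials in $z=(z_1,\dots,z_d)$. For $P(\lambda)=\sum_{j=0}^d\lambda^jA_j$ with scalar, vector or matrix coefficients, where $A_d=0$ is allowed, put
$$
(T_dP)(z)=\sum_{j=0}^d\binom dj^{-1}s_j(z)A_j .
$$
This is the only symmetric polynomial, of degree at most one in each variable, that equals $P(\lambda)$ at $z=(\lambda,\dots,\lambda)$.

Let $D$ be an open or closed disc or half-plane. By the Grace--Walsh--Szeg\H{o} theorem, if a scalar polynomial $p$ of degree at most $d$ has no zeros in $D$, then $T_dp$ has no zeros in $D^d$. Applying this to $y^*P(\lambda)x$, as in \cite[Theorem~6.2]{SW}, one obtains for such $D$
\begin{equation}\label{nec}
P\text{ is hyperstable with respect to } D\ \Longrightarrow\ T_dP\text{ is stable with respect to } D^d.
\end{equation}

The \emph{pseudo-hyperbolic distance} in $\DD$ is $\varrho(a,b)=|a-b|/|1-\bar ba|$. By the Schwarz--Pick lemma, holomorphic self-maps of $\DD$ do not increase it and automorphisms preserve it. A M\"obius map therefore carries it to a well defined distance $\varrho_D$ on any open disc or half-plane $D$. For instance, $\varrho_H(a,b)=|a-b|/|a+\bar b|$. Since $\operatorname{artanh}\varrho$ is the path distance of the length element $|\mathrm{d}z|/(1-|z|^2)$, and projecting a path onto a coordinate axis does not increase its length, we have
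\begin{equation}\label{proj}
\varrho(\re a,\re b)\leq\varrho(a,b),\qquad \varrho(\im a,\im b)\leq\varrho(a,b),\qquad a,b\in\DD.
\end{equation}
A closed pseudo-hyperbolic disc of radius $r<1$ has diameter $2r/(1+r^2)$, and all distances in its interior are smaller than this. For $r=\tan(\pi/2d)$ we have $2r/(1+r^2)=\sin(\pi/d)$.

We will need two standard lemmas.

\begin{lemma}\label{mob}
Let $M(\zeta)=(a\zeta+b)/(c\zeta+e)$ map $\DD$ onto an open disc or half-plane $D$, let $\deg P\leq d$, and put $Q(\zeta)=(c\zeta+e)^dP(M(\zeta))$. Then $T_dQ$ is stable with respect to $\DD^d$ if and only if $T_dP$ is stable with respect to $D^d$. For $E\subseteq\DD$, the polynomial $Q$ is hyperstable with respect to $E$ if and only if $P$ is hyperstable with respect to $M(E)$.
\end{lemma}

\begin{proof}
We have
$$
(T_dQ)(\zeta_1,\dots,\zeta_d)=\prod_{j=1}^d(c\zeta_j+e)\cdot(T_dP)(M(\zeta_1),\dots,M(\zeta_d)),
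$$
because both sides are symmetric multi-affine polynomials with the same diagonal. Both claims follow, as $c\zeta+e\neq0$ in $\DD$.
\end{proof}

The second lemma is the basic observation of apolarity theory.

\begin{lemma}\label{apol}
Let $w_0,\dots,w_d\in\Comp$ be such that $q(t)=\sum_{j=0}^d\binom djw_jt^j$ has no zeros in $\overline\DD$. Then there is $z\in\DD^d$ such that $\sum_jw_jA_j=w_0(T_dP)(z)$ for every $P(\lambda)=\sum_{j=0}^d\lambda^jA_j$.
\end{lemma}

\begin{proof}
Write $q(t)=w_0\prod_{j=1}^d(1+z_jt)$, where some $z_j$ are zero if $\deg q<d$. Then $|z_j|<1$ and $\binom djw_j=w_0s_j(z)$ for all $j$.
\end{proof}

\section{Hyperstability of matrix polynomials with three coefficients}\label{sQuad}

In this section $D$ is any open or closed set. Given scalar polynomials $p_0,p_1,p_2$, let $\Omega$ be the set of those $w\in\Comp^3\setminus\{0\}$ for which
$$
c_0p_0+c_1p_1+c_2p_2\ \text{ has a zero in $D$ whenever }\ c_0w_0+c_1w_1+c_2w_2=0 .
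$$

\begin{theorem}\label{three}
Assume that some linear combination of $p_0,p_1,p_2$ has no zeros in $D$. Then $P(\lambda)=p_0(\lambda)A_0+p_1(\lambda)A_1+p_2(\lambda)A_2$ is hyperstable with respect to $D$ if and only if $w_0A_0+w_1A_1+w_2A_2$ is invertible for all $w\in\Omega$.
\end{theorem}

\begin{proof}
Suppose that $\sum_jw_jA_jx=0$ with $w\in\Omega$ and $x\neq0$. For every $y$ the numbers $c_j=y^*A_jx$ satisfy $\sum_jc_jw_j=0$. Hence $y^*P(\lambda)x$ has a zero in $D$, and \eqref{HS} fails.

Conversely, suppose that \eqref{HS} fails for some $x\neq0$, and consider the linear space
$$
C=\{(y^*A_0x,\,y^*A_1x,\,y^*A_2x):y\in\Comp^n\}.
$$
For each $c\in C$ the polynomial $\sum_jc_jp_j$ has a zero in $D$, so $C\neq\Comp^3$. If $\dim C=2$, then $C=\{c:\sum_jc_jw_j=0\}$ for some $w\neq0$. In this case $w\in\Omega$ and $\sum_jw_jA_jx=0$. If $\dim C\leq1$, then the polynomials $y^*P(\lambda)x$ have a common zero $\mu\in D$, i.e., $P(\mu)x=0$. The vector $w=(p_0(\mu),p_1(\mu),p_2(\mu))$ is nonzero by assumption and lies in $\Omega$, and again $\sum_jw_jA_jx=0$.
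\end{proof}

\begin{corollary}\label{six}
Let $P(\lambda)=\sum_{l=0}^2p_l(\lambda)A_l$, let $\{i,j,k\}=\{0,1,2\}$ and assume that $p_k$ has no zeros in $D$. If
$$
A_k+\frac{p_i(z_1)}{p_k(z_1)}A_i+\frac{p_j(z_2)}{p_k(z_2)}A_j
$$
is invertible for all $z_1,z_2\in D$, then $P(\lambda)$ is hyperstable with respect to $D$.
\end{corollary}

\begin{proof}
Let $w\in\Omega$. Then $w_k\neq0$, since $p_k$ has no zeros in $D$. The polynomials $w_kp_i-w_ip_k$ and $w_kp_j-w_jp_k$ have zeros $z_1\in D$ and $z_2\in D$, respectively. At these points the displayed matrix equals $w_k^{-1}\sum_lw_lA_l$. Now apply Theorem~\ref{three}.
\end{proof}

After clearing denominators, the three choices of $k$ give \cite[Theorem~5.2]{SW} for the triple $(1,\lambda,\lambda^2)$ and \cite[Theorem~5.3]{SW} for the triple $(1+\lambda^3,\lambda,\lambda^2)$. For quadratic polynomials it is more efficient to test $w$ against perfect squares.

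\begin{theorem}\label{quad}
Let $P(\lambda)=\lambda^2A_2+\lambda A_1+A_0$ and let $D$ be an open or closed set. If $T_2P$ is stable with respect to $D^2$, then $P(\lambda)$ is hyperstable with respect to $D$. If $D$ is an open or closed disc or half-plane, the converse holds as well.
\end{theorem}

\begin{proof}
Take $p_j=\lambda^j$ and $w\in\Omega$. As above $w_0\neq0$, so we may assume $w_0=1$. Let $z_1,z_2$ be the roots of $z^2-2w_1z+w_2$. The coefficient vector $(z_i^2,-2z_i,1)$ of $(\lambda-z_i)^2$ is annihilated by $w$, hence $z_i\in D$ for $i=1,2$. Thus $\sum_jw_jA_j=(T_2P)(z_1,z_2)$ is invertible, and Theorem~\ref{three} applies. The converse is \eqref{nec}.
\end{proof}

\begin{example}
The polarization test can succeed where all tests \eqref{old} fail, even for $n=1$. Let $p(\lambda)=(\lambda-\ii)^2$ and $D=H$. Then $T_2p=(z_1-\ii)(z_2-\ii)$ has no zeros in $H^2$. The three polynomials in \eqref{old} vanish at $z_2=1$ and, respectively, $z_1=(1+2\ii)^{1/2}$, $z_1=1+2\ii$, $z_1=(1-2\ii)^{-1/2}$. With principal square roots, these points lie in $H^2$.
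\end{example}

\section{Zeros of means of powers}\label{sMean}

Throughout this section $d\geq3$ and $\varphi=\pi/(2d)$. A mean of $d$-th powers of numbers lying in an open sector of opening $\pi/d$ with vertex $0$ cannot vanish. This classical principle (cf.\ \cite[\S8]{Mar}) is not precise enough for our purpose. We refine it by using the mean of the numbers themselves, through the following affine minorant.

\begin{lemma}\label{strip}
If $X\geq0$ and $|Y|\leq\sin\varphi$, then
$$
\re\,(X+\ii Y)^d\geq d\sin\varphi\,(X-\cos\varphi).
$$
\end{lemma}

\begin{proof}
By symmetry and continuity we may assume $Y>0$. Write $X+\ii Y=\rho e^{\ii\theta}$ with $0<\theta\leq\pi/2$, and put $f(X,Y)=\rho^d\cos d\theta$. Then
\begin{gather*}
f_X=d\rho^{d-1}\cos((d-1)\theta),\qquad f_Y=-d\rho^{d-1}\sin((d-1)\theta),\\
f_{XX}=d(d-1)\rho^{d-2}\cos((d-2)\theta).
\end{gather*}

Assume first that $\theta\leq\varphi$. In this sector $f\geq0$, $f_Y\leq0$ and $f_{XX}\geq0$. For $X\leq\cos\varphi$ there is nothing more to prove. For $X>\cos\varphi$, the segments from $(X,Y)$ to $(X,\sin\varphi)$ and from there to $(\cos\varphi,\sin\varphi)$ lie in the sector. At the last point $f=0$ and $f_X=d\sin\varphi$. Monotonicity and convexity give
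$$
f(X,Y)\geq f(X,\sin\varphi)\geq d\sin\varphi\,(X-\cos\varphi).
$$

Next we show that $f_X\leq d\sin\varphi$ at all points of the half-strip with $\theta\geq\varphi$. At such points $\rho\leq\sin\varphi/\sin\theta\leq1$. If $\theta\leq3\varphi$, then $\pi/2-\varphi\leq(d-1)\theta\leq3\pi/2$, so $\cos((d-1)\theta)\leq\sin\varphi$. If $3\varphi<\theta\leq\pi/2$, then
$$
\rho\leq\frac{\sin\varphi}{\sin3\varphi}=\frac1{3-4\sin^2\varphi}\leq\frac12,
\qquad\text{so}\qquad \rho^{d-1}\leq2^{1-d}\leq\frac1d\leq\sin\varphi .
$$
In both cases the bound on $f_X$ follows.

Now let $\theta>\varphi$ and put $X_1=Y\cot\varphi$. Then $X<X_1\leq\cos\varphi$ and $f(X_1,Y)=0$. Integrating $f_X$ from $X$ to $X_1$ we get $f(X,Y)\geq d\sin\varphi\,(X-X_1)\geq d\sin\varphi\,(X-\cos\varphi)$.
\end{proof}

\begin{proposition}\label{mean}
Let $K\subseteq\DD$ be a compact set with $\varrho(a,b)<\sin(\pi/d)$ for all $a,b\in K$. If $\sigma$ is a Borel probability measure on $K$ with $\int z\dd\sigma(z)=0$, then
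$$
\int(1+tz)^d\dd\sigma(z)\neq0\qquad\text{for all } t\in\overline\DD .
$$
\end{proposition}

\begin{proof}
The images of $K$ and $\sigma$ under $z\mapsto tz$ satisfy the same assumptions, so we may take $t=1$. The continuous function
$$
\alpha\mapsto\max_{z\in K}\im\big(e^{\ii\alpha}(1+z)\big)+\min_{z\in K}\im\big(e^{\ii\alpha}(1+z)\big)
$$
is negative at $-\pi/2$ and positive at $\pi/2$. Fix a zero $\alpha\in(-\pi/2,\pi/2)$ and put $\psi(z)=e^{\ii\alpha}(1+z)$. The maximum and minimum of $\im\psi$ on $K$ are then $Y$ and $-Y$ for some $Y\geq0$, and $\int\psi\dd\sigma=e^{\ii\alpha}$.

We first estimate $Y$. The set $e^{\ii\alpha}K\subseteq\DD$ contains points with imaginary parts $\pm Y-\sin\alpha$. Hence $Y<1-|\sin\alpha|\leq\cos\alpha$, and we may write $Y=\tan\theta\cos\alpha$ with $0\leq\theta<\pi/4$. By \eqref{proj},
$$
\sin2\theta=\frac{2Y\cos\alpha}{\cos^2\alpha+Y^2}\leq\frac{2Y}{\cos^2\alpha+Y^2}
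=\varrho(Y-\sin\alpha,-Y-\sin\alpha)<\sin2\varphi .
$$
Thus $\theta<\varphi$, that is,
\begin{equation}\label{Y}
Y<\tan\varphi\cos\alpha .
\end{equation}
Since $|\sin\alpha|=|\int\im\psi\dd\sigma|\leq Y$, it follows also that $|\alpha|<\varphi$.

Next we check that $\re\psi>0$ on $K$. As $\sigma$ has mean zero, $e^{\ii\alpha}K$ contains a point with real part $b\geq0$. If another of its points has real part $-a<0$, then \eqref{proj} and $\varphi\leq\pi/6$ give
$$
a\leq\varrho(-a,b)<\sin2\varphi\leq\cos\varphi<\cos\alpha .
$$
Therefore $\re\psi(z)=\cos\alpha+\re(e^{\ii\alpha}z)>0$ for all $z\in K$.

By \eqref{Y} there is $h$ with $Y/\sin\varphi<h<\cos\alpha/\cos\varphi$. Lemma~\ref{strip} applies to $\psi(z)/h$ for every $z\in K$. Integrating, we obtain
$$
\re\int\Big(\frac{\psi}{h}\Big)^d\dd\sigma\geq d\sin\varphi\,\Big(\frac{\cos\alpha}{h}-\cos\varphi\Big)>0,
$$
and so $\int(1+z)^d\dd\sigma(z)\neq0$.
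\end{proof}

\section{Hyperstability of matrix polynomials of arbitrary degree}\label{sMain}

If hyperstability fails at a vector $x$, then separation of convex sets yields a probability measure that annihilates $P(\lambda)x$. Proposition~\ref{mean} needs a measure with mean zero. We obtain one by choosing the measure together with an automorphism
$$
M_c(z)=\frac{z-c}{1-\bar cz},\qquad c\in\DD .
$$
Centring a given measure by a M\"obius map is a well-known device, see e.g.\ \cite{DE}. Here the admissible measures depend on the map. We therefore use Kakutani's theorem \cite{Kak}: if $B$ is a nonempty compact convex subset of a Euclidean space and $c\mapsto\Gamma(c)\subseteq B$ is a set-valued map on $B$ with nonempty convex values and closed graph, then $c\in\Gamma(c)$ for some $c$.

\begin{lemma}\label{fix}
Let $d\geq1$, let $E\subseteq\DD$ be compact and let $v:E\to\Comp^n$ be continuous. Assume that $y^*v$ has a zero in $E$ for every $y\in\Comp^n$. Then there exist $c\in\DD$ and a Borel probability measure $\nu$ on $E$ such that
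\begin{equation}\label{two}
\int\frac{v(z)}{(1-\bar cz)^d}\dd\nu(z)=0\qquad\text{and}\qquad\int M_c(z)\dd\nu(z)=0 .
\end{equation}
\end{lemma}

\begin{proof}
Choose $0<R<1$ with $E\subseteq B:=\{z:|z|\leq R\}$. For $c\in B$ let $\mathcal M(c)$ be the convex set of probability measures on $E$ that satisfy the first equation in \eqref{two}. This set is nonempty. Indeed, otherwise $0$ would lie outside the compact convex hull of $\{(1-\bar cz)^{-d}v(z):z\in E\}$. Then some $y$ would satisfy $\re\big((1-\bar cz)^{-d}y^*v(z)\big)>0$ on $E$, contrary to the assumption. Put
$$
\Gamma(c)=\Big\{c+(1-R^2)\int M_c\dd\nu:\ \nu\in\mathcal M(c)\Big\}.
$$
These sets are nonempty and convex. The graph of $\Gamma$ is closed, because the probability measures on $E$ form a weak-$*$ compact set and both integrands in \eqref{two} are continuous on $B\times E$.

To see that $\Gamma(c)\subseteq B$, it suffices to show that $c+(1-R^2)M_c(B)\subseteq B$. By rotation we may assume $0\leq c\leq R$. The set in question is then the disc with diameter
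$$
\Big[c-\frac{1-R^2}{1+cR}(R+c),\ \ c+\frac{1-R^2}{1-cR}(R-c)\Big].
$$
Both fractions are at most $1$, so this interval lies in $[-R,R]$, and the inclusion follows. By Kakutani's theorem $c\in\Gamma(c)$ for some $c\in B$, which gives \eqref{two}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $d\geq2$, let $P(\lambda)\in\Comp^{n,n}[\lambda]$ have degree at most $d$, and let $D$ be an open disc or an open half-plane. Assume that $T_dP$ is stable with respect to $D^d$. Then $P(\lambda)$ is hyperstable with respect to every open or closed set $E\subseteq D$ such that $\varrho_D(a,b)<\sin(\pi/d)$ for all $a,b\in E$.
\end{theorem}

\begin{proof}
For $d=2$, Theorem~\ref{quad} gives hyperstability with respect to all of $D$. Let $d\geq3$. Then $\sin(\pi/d)<1$, so $E$ lies in a compact subset of $D$. In particular $E$ is compact or open. By Lemma~\ref{mob} we may assume $D=\DD$.

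Assume first that $E$ is compact, and suppose that for some $x\neq0$ every polynomial $y^*P(\lambda)x$ has a zero in $E$. Let $c$ and $\nu$ be given by Lemma~\ref{fix} for $v(z)=P(z)x$. Let $\sigma$ be the image of $\nu$ under $M_c$. It is a probability measure with mean zero on the set $K=M_c(E)$, in which all pseudo-hyperbolic distances are less than $\sin(\pi/d)$. Put
$$
Q(\zeta)=(1+\bar c\zeta)^dP\Big(\frac{\zeta+c}{1+\bar c\zeta}\Big).
$$
Then $Q(M_c(z))=(1-|c|^2)^d(1-\bar cz)^{-d}P(z)$, so the first equation in \eqref{two} becomes
\begin{equation}\label{kill}
\Big(\int Q(\zeta)\dd\sigma(\zeta)\Big)x=0 .
\end{equation}
By Proposition~\ref{mean}, the moments $w_j=\int\zeta^j\dd\sigma(\zeta)$ satisfy the assumption of Lemma~\ref{apol}, and $w_0=1$. Hence $\int Q\dd\sigma=(T_dQ)(z)$ for some $z\in\DD^d$. This matrix is invertible by Lemma~\ref{mob}, which contradicts \eqref{kill}.

Assume now that $E$ is open, and fix $x\neq0$. Choose compact sets $E_1\subseteq E_2\subseteq\dots\subseteq E$ whose interiors cover $E$. By the first part, the finite-dimensional space $V=\{y^*P(\lambda)x:y\in\Comp^n\}$ contains polynomials $p_k$ without zeros in $E_k$. After normalising and passing to a subsequence, $p_k$ converges to some $p\in V\setminus\{0\}$. If $p$ had a zero in $E$, then by Rouch\'e's theorem $p_k$ would have a zero in $E_k$ for large $k$. Thus $p$ has no zeros in $E$.
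\end{proof}

Taking for $E$ a disc concentric with $D$, we get the following.

\begin{corollary}\label{disc}
Let $d\geq2$, $\deg P\leq d$ and $D=\{\lambda:|\lambda-a|<R\}$. If $T_dP$ is stable with respect to $D^d$, then $P(\lambda)$ is hyperstable with respect to $\{\lambda:|\lambda-a|<R\tan(\pi/2d)\}$.
\end{corollary}

Together with \eqref{nec}, this shows that the scalar polynomial $\det T_dP$ determines the largest radius of hyperstability about any point up to the factor $\cot(\pi/2d)$.

\begin{example}
Take $d=3$, $a=0$ and $R=\sqrt3$. An arbitrary cubic matrix polynomial is hyperstable with respect to $\DD$ provided that
$$
3\sqrt3\,z_1z_2z_3A_3+(z_1z_2+z_1z_3+z_2z_3)A_2+\tfrac1{\sqrt3}(z_1+z_2+z_3)A_1+A_0
$$
is stable with respect to $\DD^3$.
\end{example}

The vectors $x$ and $y$ play different roles in \eqref{HS}, but $\det T_dP$ is unchanged by transposition. Hence \eqref{nec} and Theorem~\ref{main} have a consequence that involves one variable only.

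\begin{corollary}\label{transp}
Let $d\geq2$, $\deg P\leq d$, and let $P(\lambda)$ be hyperstable with respect to an open disc or half-plane $D$. Then $P(\lambda)^\top$ is hyperstable with respect to every open or closed set $E\subseteq D$ satisfying \eqref{diam}. For $d=2$ one may take $E=D$.
\end{corollary}

\section{Sharpness of the constant}\label{sSharp}

For $d=2$ Theorem~\ref{main} allows $E=D$, so there is nothing to improve. The next six degrees are settled by one family of examples.

\begin{theorem}\label{sharp}
Let $3\leq d\leq8$ and
$$
P_d(\lambda)=\begin{bmatrix}\lambda^d&-1\\ \lambda^{d-1}&\lambda\end{bmatrix},\qquad
\Delta_d=\Big\{\lambda\in H:\ \varrho_H(\lambda,1)\leq\tan\frac{\pi}{2d}\Big\}.
$$
Then $T_dP_d$ is stable with respect to $H^d$, but $P_d(\lambda)$ is not hyperstable with respect to the closed disc $\Delta_d$, whose pseudo-hyperbolic diameter is $\sin(\pi/d)$. Hence, for these $d$, the constants in Theorem~\ref{main} and Corollary~\ref{disc} are best possible.
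\end{theorem}

\begin{proof}
For $z\in H^d$ we have
$$
\det(T_dP_d)(z)=\frac{s_ds_1+s_{d-1}}d=\frac{z_1\cdots z_d}{d}\sum_{j=1}^d\Big(z_j+\frac1{z_j}\Big)\neq0,
$$
since the sum has positive real part. For $x=[1\ \ {-1}]^\top$ the entries of $P_d(\lambda)x$ are $\lambda^d+1$ and $\lambda^{d-1}-\lambda$. To see that every linear combination of them has a zero in $\Delta_d$, it suffices to show that
$$
F(\lambda)=\frac{\lambda^d+1}{\lambda^{d-1}-\lambda}
$$
maps $\Delta_d$ onto the Riemann sphere.

Write $\lambda=e^{\xi+\ii\eta}$ with $|\eta|<\pi/2$, and put $m=d-1$. Since $|\lambda\pm1|^2=2|\lambda|(\cosh\xi\pm\cos\eta)$, the disc $\Delta_d$ is given by $\cos\eta\geq\cos(\pi/d)\cosh\xi$. In particular $|\eta|\leq\pi/d$ in $\Delta_d$, so the denominator of $F$ vanishes there only at $\lambda=1$. Multiplying out gives
\begin{equation}\label{imF}
|\lambda^m-\lambda|^2\,\im F(\lambda)=2|\lambda|^{d}\,(\cosh m\xi\,\sin\eta-\cosh\xi\,\sin m\eta).
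\end{equation}
We claim that at the non-real points of $\partial\Delta_d$
\begin{equation}\label{cheb}
\frac{\cosh m\xi}{\cosh\xi}\geq\frac{\sin m\eta}{\sin\eta}.
\end{equation}
At these points $\cos\eta=\cos(\pi/d)\cosh\xi$. If $d$ is odd, multiply both sides of \eqref{cheb} by $\cosh\xi$. By the multiple-angle formulas, the two sides are then the following polynomials in $u=\sinh^2\xi\geq0$, where $b=4\cos^2(\pi/7)$:
$$
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|l|l}
d&\text{left side}&\text{right side}\\ \hline
3&1+2u&1+u\\
4&1+4u&1+2u\\
5&1+8u+8u^2&1+(3+\sqrt5)u+(2+\sqrt5)u^2\\
6&1+12u+16u^2&1+9u+9u^2\\
7&1+18u+48u^2+32u^3&(1+u)\big(1+\frac b{b-1}u\big)\big(1+\frac b{b-3}u\big)\\
8&1+24u+80u^2+64u^3&1+(12+8\sqrt2)u+(30+22\sqrt2)u^2+(20+14\sqrt2)u^3
\end{array}
$$
As $b>3.24$, the right side for $d=7$ is at most
$$
(1+u)(1+1.5u)(1+13.5u)=1+16u+35.25u^2+20.25u^3 .
$$
Comparing coefficients proves \eqref{cheb} in each case.

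Let $U$ be the open lower half of the disc $\Delta_d$, and let $\Comp_+$ be the open upper half-plane. By \eqref{imF} and \eqref{cheb}, $\im F\leq0$ on the circular part of $\partial U$. On the straight part $F$ is real or infinite. Hence $F(U)\cap\Comp_+=F(\overline U)\cap\Comp_+$, and this set is both open and closed in $\Comp_+$. It is nonempty, since $F$ has a simple pole with residue $2/(d-2)>0$ at $1$, so that $F(1-\ii\delta)\in\Comp_+$ for small $\delta>0$. Therefore $F(U)\supseteq\Comp_+$. The set $F(\Delta_d)$ is compact and symmetric under conjugation, so it is the whole sphere.

The statement about Corollary~\ref{disc} follows from Lemma~\ref{mob} with $M(\zeta)=(1+\zeta)/(1-\zeta)$.
\end{proof}

\begin{remark}
The loss for $d\geq3$ is not caused by a poor choice of the test polynomial. We give two reasons.

First, for an open disc or half-plane and $d\geq3$, no condition of the form ``$\sum_{j=0}^dw_jA_j$ is invertible for all $w$ in a given set'' characterises hyperstability. Such conditions are invariant under transposition, and hyperstability is not. Indeed, the entries of $P_3(\lambda)^\top x$ are $\lambda^2(x_1\lambda+x_2)$ and $x_2\lambda-x_1$. If $x\neq0$ and $x_1x_2=0$, the first entry has no zeros in $H$. If $x_1x_2\neq0$, the numbers $-x_2/x_1$ and $x_1/x_2$ cannot both lie in $H$. Thus $\lambda^{d-3}P_3(\lambda)^\top$ is hyperstable with respect to $H$, while $\lambda^{d-3}P_3(\lambda)$ is not. Lemma~\ref{mob} carries this to the other discs and half-planes.

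Second, among the conditions of this form that are necessary for hyperstability with respect to $\DD$, stability of $T_dP$ is the strongest. A necessary condition must hold for the scalar polynomials $(1+t\lambda)^d$ with $|t|\leq1$. By Lemma~\ref{apol}, every matrix that it tests is then a nonzero multiple of a value of $T_dP$ on $\DD^d$.
\end{remark}

We turn to large degrees. The following lemma lets us work with a single column. Its proof uses the standard linearisation of a polynomial by auxiliary unknowns.

\begin{lemma}\label{complete}
Let $v(\lambda)\in\Comp^k[\lambda]$ have degree at most $d$, and assume that $T_dv$ does not vanish on $\overline\DD^d$. Then there is a square matrix polynomial $P(\lambda)$ of degree at most $d$, whose first column is $v(\lambda)$ followed by zeros, such that $T_dP$ is stable with respect to $\overline\DD^d$.
\end{lemma}

\begin{proof}
Put $f=T_dv$. The maximal ideals of the polydisc algebra correspond to the points of $\overline\DD^d$, so $g^\top f=1$ for some vector $g$ with entries in this algebra. Approximate $g$ by polynomials and average over all permutations of the variables. As $f$ is symmetric, this gives a vector $g$ of symmetric polynomials with $|g^\top f-1|<1$ on $\overline\DD^d$. Write $g=\sum_{|\beta|\leq N}s^\beta g_\beta$, where $s^\beta=s_1^{\beta_1}\cdots s_d^{\beta_d}$ and $g_\beta\in\Comp^k$.

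For each $\beta\neq0$ choose $j(\beta)$ with $\beta_{j(\beta)}>0$, and let $\beta'$ be obtained from $\beta$ by lowering this entry by one. Consider the following square linear system in the unknowns $\tau\in\Comp$ and $u_\beta\in\Comp^k$, $|\beta|\leq N$:
$$
\tau f-u_0=0,\qquad u_\beta-s_{j(\beta)}u_{\beta'}=0\quad(\beta\neq0),\qquad\sum_\beta g_\beta^\top u_\beta=0 .
$$
Its matrix is affine in $s_1,\dots,s_d$, so it equals $T_dP$ for some $P$ of degree at most $d$. The column belonging to $\tau$ is $f$ followed by zeros. At a point of $\overline\DD^d$, any solution satisfies $u_\beta=\tau s^\beta f$ and $\tau g^\top f=0$, and so it is zero.
\end{proof}

We also use two classical estimates for a function $g$ holomorphic in $\DD$.
\begin{enumerate}[\rm(a)]
\item If $g$ omits the value $1$ and vanishes exactly at the origin, then $|g'(0)|\leq16$. This is the theorem of Hurwitz and Carath\'eodory, see \cite{Neh}.
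\item If $g$ omits $0$ and $1$, then $|g'(0)|\leq2|g(0)|\big(\big|\log|g(0)|\big|+A\big)$, where $A=\Gamma(1/4)^4/(4\pi^2)<4.38$. This is the sharp form of Landau's theorem, see \cite{Hem}.
\end{enumerate}

\begin{theorem}\label{order}
For every $d>36$ there is a square matrix polynomial $P(\lambda)$ of degree at most $d$, of size depending on $d$, such that $T_dP$ is stable with respect to $\DD^d$ and $P(\lambda)$ is not hyperstable with respect to $\{\lambda:|\lambda|<36/d\}$. In particular, $\sin(\pi/d)$ cannot be replaced by $72/d$ in Theorem~\ref{main}.
\end{theorem}

\begin{proof}
Let $\varepsilon=8.1/d$, and let $v(\lambda)$ be the column with the entries $\varepsilon+\lambda$ and $\lambda^j$, where $j$ runs over the odd numbers with $3\leq j\leq d$.

Suppose that $(T_dv)(z)=0$ for some $z\in\overline\DD^d$. Then $s_1(z)=-8.1$ and $s_j(z)=0$ for all odd $j\geq3$. The polynomial $q(t)=\prod_j(1+z_jt)$ has no zeros in $\DD$ and satisfies $q(t)-q(-t)=-16.2\,t$. Hence
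$$
g(t)=1-\frac{q(-t)}{q(t)}=-\frac{16.2\,t}{q(t)}
$$
omits $1$ in $\DD$, vanishes exactly at the origin, and has $|g'(0)|=16.2$. This contradicts (a). Thus Lemma~\ref{complete} applies; let $P(\lambda)$ be the polynomial it provides.

Put $\rho=36/d$, let $x$ be the first coordinate vector, and suppose that $p(\lambda)=y^*P(\lambda)x$ has no zeros in $|\lambda|<\rho$. Since $p(0)\neq0$, we may scale $y$ so that $p(\lambda)=\varepsilon+\lambda+c_3\lambda^3+c_5\lambda^5+\cdots$. Then $p(\lambda)+p(-\lambda)=2\varepsilon$, so $g(\zeta)=-p(\rho\zeta)/p(-\rho\zeta)$ omits $0$ and $1$ in $\DD$. But $g(0)=-1$ and $|g'(0)|=2\rho/\varepsilon=80/9>2A$, contrary to (b). Hence $P(\lambda)$ is not hyperstable with respect to the disc $|\lambda|<\rho$. All pseudo-hyperbolic distances in this disc are less than $2\rho=72/d$.
\end{proof}

Whether $\sin(\pi/d)$ is the best constant in Theorem~\ref{main} for $d\geq9$ is left open.

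\end{document}
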